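# ResetStream: Releasing Time Series Privately and Without Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

OptStream (Fioretto & Van Hentenryck, 2019) releases a data stream under $w$-event privacy with squared error $O(w^2L/\epsilon)$ per period. It must wait for the end of the period and be tuned to the largest one-step change $L$. This paper presents ResetStream, an algorithm made of fitting, monitoring, and scheduling procedures that publishes each value on arrival. With no knowledge of the stream, it replaces $wL$ in this bound by the total variation, and it attains the minimax rate for smoother streams. It also competes, on every input, with the best piecewise polynomial approximation chosen in hindsight: with $k$ breakpoints, its error is $1+\gamma$ times the approximation error plus $O(wk^2/\epsilon^2)$. None of these bounds has a logarithmic factor. Finally, the paper determines the cost of competing with all $k$ at once. Under pure privacy, the second term grows by a constant factor with batching and by $\Theta(\log w)$ without it.

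## 1. Introduction

Differential privacy (Dwork et al., 2006) limits what a published statistic reveals about any contributor. For statistics that are published repeatedly, such as the load of a power grid, the $w$-event model (Kellaris et al., 2014) protects everything a contributor does during any $w$ consecutive steps. Perturbing each value separately meets this requirement with squared error $\Theta(w^3/\epsilon^2)$ per period of $w$ steps.

Fioretto and Van Hentenryck (2019) showed that regular streams can be released more accurately. OptStream perturbs $k$ samples per period and interpolates between them. Their main error theorem gives squared error $O(w^2L/\epsilon)$ when consecutive values differ by at most $L$, the samples are equally spaced, and $k$ is tuned to $L$. This rate is optimal in the worst case over such streams (Section 6), but it has three limitations. One abrupt change makes $L$ large and can erase the gain. The tuning depends on the private data. And each period must be batched, a restriction whose removal they leave open. Later work, reviewed in Section 8, gives related bounds that still require batching or lose logarithmic factors.

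The main contribution of this paper is an algorithm, ResetStream, that removes all three limitations. Its guarantee (Theorem 2) has the following consequences for the expected squared error in a period.

- The error is $O(w/\epsilon^2+wV/\epsilon)$, where $V\le wL$ is the total variation, which the algorithm does not know. Faster rates hold for smoother streams.
- Given $k$, the error is at most $(1+\gamma)\sigma_k^2+O(wk^2/\epsilon^2)$, where $\sigma_k^2$ is the error of the best non-private fit with $k$ breakpoints. On every input, this is within a constant factor of what OptStream's sampling and reconstruction could achieve with the best $k$ samples supplied for free.
- The last bound holds for all $k$ at once if its second term is multiplied by $O(\log w)$. This factor is necessary, even with a delay of $w/(2\log_2 w)$ steps.

Section 2 fixes the model. Section 3 describes the algorithm and proves its privacy, and Section 4 analyzes its error. Section 5 treats batched release and approximate privacy. Section 6 proves the lower bounds. Sections 7 and 8 discuss limitations and related work, and Section 9 concludes.

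## 2. Preliminaries

This section recalls the privacy model and the tools used later, and then defines the measures of regularity that appear in the bounds.

### 2.1 The $w$-Event Privacy Model

A stream is a sequence of reals $x_1,x_2,\dots$, fixed in advance, each the answer to a query of sensitivity one. Two streams are *$w$-neighbors* if $|x_t-x'_t|\le1$ for all $t$ and they agree outside some $w$ consecutive steps.

**Definition 1.** An algorithm $\mathcal A$ is *$w$-event $(\epsilon,\delta)$-private* if
$$\Pr[\mathcal A(x)\in O]\le e^\epsilon\Pr[\mathcal A(x')\in O]+\delta$$
for all $w$-neighbors $x,x'$ and all events $O$. It is *$w$-event $\epsilon$-private* if $\delta=0$.

An algorithm has *delay* $D$ if its estimate $\hat x_t$ depends only on $x_1,\dots,x_{t+D}$ and on its own randomness. Time is divided into disjoint *periods* of $w$ steps, and $x=(x_1,\dots,x_w)$ denotes the current one. A procedure acting on a finite vector is *$\eta$-private* if its output probabilities change by a factor of at most $e^\eta$ when every entry changes by at most one.

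### 2.2 Properties of Differential Privacy

Adding Laplace noise $\mathrm{Lap}(b)$, of variance $2b^2$, to a query of sensitivity one is $1/b$-private (Dwork et al., 2006). Selecting $k$ with probability proportional to $e^{-\eta Q_k/2}$, for scores $Q_k$ of sensitivity one, is $\eta$-private (McSherry & Talwar, 2007). Post-processing preserves privacy.

Composition is used in the following form. Suppose that the $i$-th of a bounded number of procedures is $\eta_i$-private, where the procedure and $\eta_i$ may depend on earlier outputs. If $\sum_i\eta_i\le\eta$ for every possible sequence of outputs, the composition is $\eta$-private. This follows by multiplying the conditional likelihood ratios (see Rogers et al., 2016).

### 2.3 Measures of Regularity

Fix a degree $d\ge0$ and write $[n]=\{1,\dots,n\}$. For an interval $I$, let
$$\|x\|_I^2=\sum_{t\in I}x_t^2,\qquad R_x(I)=\min_{\deg q\le d}\|x-q\|_I^2 .$$
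The map $x\mapsto\sqrt{R_x(I)}$ is a seminorm bounded by $\|x\|_I$.

Let $\mathcal P_k$ be the set of vectors for which $[w]$ can be cut into at most $k+1$ intervals, on each of which the vector is a polynomial of degree at most $d$. With $\Delta x_t=x_{t+1}-x_t$, define
$$\sigma_k(x)=\min_{g\in\mathcal P_k}\|x-g\|_2,\qquad V_s(x)=\sum_{t=1}^{w-s}|\Delta^sx_t| .$$
Thus $V_1$ is the total variation, and $V_1(x)\le wL$ for $L=\max_t|\Delta x_t|$.

**Lemma 1.** *There is a constant $c_d\ge d+1$ such that, for all $n\ge d+1$ and all polynomials $q$ of degree at most $d$,*
$$\max_{0\le u\le 2n}q(u)^2\le \frac{c_d}{n}\|q\|_{[n]}^2 .$$

*Proof.* Write $q(u)=\sum_j a_j(u/n)^j$. The left side is at most $(d+1)4^d\|a\|_2^2$. The quadratic form $a\mapsto\|q\|^2_{[n]}/n$ is positive definite for each $n\ge d+1$, and it converges to the positive definite form $\int_0^1(\sum_ja_jt^j)^2dt$. Its least eigenvalue is therefore bounded below uniformly in $n$. $\square$

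## 3. ResetStream for Stream Release

This section describes the algorithm. ResetStream divides each period into *phases*. A phase has a real *horizon* $m\ge1$, a *noise scale* $r$, and an *error allowance* $\lambda=mr^2$. It involves three procedures.

1. **Fit** maintains a noisy polynomial fit to the values seen in the phase.
2. **Monitor** raises an alarm, ending the phase, when the accumulated squared error exceeds a random multiple of $\lambda$.
3. **Schedule** chooses the next horizon.

Besides $w$, $\epsilon$, and $d$, the algorithm takes an accuracy parameter $\gamma\in(0,1]$ and a probability vector $\pi$ on $[w]$, which weights the possible numbers of breakpoints. It uses the constants
$$\kappa=\frac\gamma4,\qquad \theta=\frac{\kappa}{c_d},\qquad c=4+\frac{d+1}{1-(1+\theta)^{-1/4}},$$
$$C_1=6(d+1)c_d,\qquad A=\frac{64}{\kappa}\Big(\frac{4C_1}{\kappa}+2\Big),\qquad K=16(2C_1+1+4A),$$
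and the *floors*
$$F_\nu=w\sum_{k=1}^w\frac{\pi_k\,k}{(k+\nu)^2},\qquad \nu\ge1 .$$
In the upper bounds, $C$ and $O(\cdot)$ hide constants that depend only on $d$ and $\gamma$.

> **Algorithm 1: ResetStream (one period)**
>
> Set $t_0=1$, $m=w$, $\nu=1$. While $t_0\le w$, run the following phase.
>
> 1. Set $r=24cw/(\epsilon m)$, $\lambda=mr^2$, and $\bar m=\min(\lfloor m\rfloor,\,w-t_0+1)$. Write $y_u=x_{t_0+u-1}$.
> 2. Draw $Z\ge0$ with $\Pr[Z>a]=(1+a/K)^{-2}$, and set $S_0=0$.
> 3. For $u=1,\dots,\bar m$:
>    - Compute the estimate $f_u$ from $y_1,\dots,y_u$ as in Section 3.1.
>    - Set $S_u=S_{u-1}+\big((y_u-f_u)^2+r^2\big)/\lambda$.
>    - If $u\ge2$ and $S_u>Z$, raise an alarm and leave the loop. Otherwise release $\hat x_{t_0+u-1}=f_u$.
> 4. If there was no alarm, double $m$. If there was an alarm and $m/2\ge F_\nu$, halve $m$. In the remaining case, set $m=F_\nu$ and then increase $\nu$ by one.
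> 5. Let $t_0$ be the first step not yet released.

A step that raises an alarm is released at once as the first step of the next phase, so the delay is zero. Every phase releases at least one step. An alarm requires $m\ge2$, so the horizon never drops below one. Once the floors are tabulated, each step takes $O(1)$ arithmetic operations, since the fits depend only on running moments.

### 3.1 The Fitting Procedure

The fit is recomputed at the *refit times* $n_1=1$ and $n_{j+1}=n_j+\lfloor\theta n_j\rfloor+1$. Let $n(u)$ be the last refit time not exceeding $u$. Then $n_{j+1}>(1+\theta)n_j$ and $u\le(1+\theta)n(u)$.

For each $n$, let $(\phi_{n,a})_a$ be an orthonormal basis of the polynomials of degree at most $\min(d,n-1)$ under $\langle p,q\rangle_n=\frac1n\sum_{u\le n}p(u)q(u)$. The least-squares fit to $y_1,\dots,y_n$ is
$$q_n=\sum_a\langle y,\phi_{n,a}\rangle_n\,\phi_{n,a}.$$
At a refit time $n$, the procedure adds independent noise $\zeta_{n,a}\sim\mathrm{Lap}\big(r(m/n)^{1/4}\big)$ to each coefficient. The estimate is
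$$f_u=q_{n(u)}(u)+\xi_u,\qquad \xi_u=\sum_a\zeta_{n(u),a}\,\phi_{n(u),a}(u).$$
Early fits receive more noise but are used only briefly. As a result, both the privacy cost and the total noise form geometric series.

**Lemma 2.** *The vector $(f_1,\dots,f_{\bar m})$ is $(c-4)/r$-private. The total noise $N=\sum_{u\le\bar m}\xi_u^2$ satisfies $\mathbb E N\le C_1\lambda$.*

*Proof.* Each coefficient has sensitivity at most one by the Cauchy–Schwarz inequality. The privacy cost is thus at most
$$\frac{d+1}{r}\sum_{j:\,n_j\le m}(n_j/m)^{1/4}\le\frac{c-4}{r}.$$

Let $n=n(u)$. If $n\ge d+1$, Lemma 1 gives $\phi_{n,a}(u)^2\le c_d$. If $n\le d$, then $\theta n<1$, so $u=n$ and $\phi_{n,a}(u)^2\le n\le c_d$. Since $u\le 2n$,
$$\mathbb E\xi_u^2\le2(d+1)c_d\,r^2\sqrt{2m/u}.$$
The claim follows from $\sum_{u\le m}u^{-1/2}\le2\sqrt m$. $\square$

### 3.2 The Monitoring Procedure

The monitor uses one random threshold and adds no noise to the individual tests. Its privacy comes from the term $r^2$, which makes every increment of $S$ stable in a multiplicative sense.

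**Lemma 3.** *For fixed $f_1,\dots,f_{\bar m}$, the time of the alarm, or its absence, is $4/r$-private.*

*Proof.* The function $a\mapsto\ln(a^2+r^2)$ is $1/r$-Lipschitz. Changing each $y_u$ by at most one therefore changes every increment $S_u-S_{u-1}$, and every $S_u$, by a factor between $e^{-1/r}$ and $e^{1/r}$.

Let $T$ be the first $u\in[\bar m]$ with $S_u>Z$, or $\infty$ if there is none. Then
$$\Pr[T=u]=(S_u-S_{u-1})\int_0^1\frac{2K^2\,d\tau}{\big(K+(1-\tau)S_{u-1}+\tau S_u\big)^3},\qquad \Pr[T=\infty]=\frac{K^2}{(K+S_{\bar m})^2}.$$
Each of these changes by a factor of at most $e^{4/r}$. The outcome is a function of $T$: the alarm occurs at $\max(T,2)$ if this is at most $\bar m$, and does not occur otherwise. $\square$

### 3.3 The Scheduling Procedure

The floors are positive and decreasing, and $\nu^2F_\nu$ is increasing. Moreover $\sum_\nu F_\nu\le w$, because $\sum_{\nu\ge1}k/(k+\nu)^2\le1$. From now on, a subscript $i$ refers to the $i$-th phase of the period.

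**Lemma 4.** *For every possible sequence of alarms, $\sum_im_i\le12w$.*

*Proof.* Let $M=\sum_im_i$. The first horizon is $w$. If phase $i$ has no alarm and is not the last, it releases $\lfloor m_i\rfloor$ steps, and $m_{i+1}=2m_i\le4\lfloor m_i\rfloor$. Horizons obtained by doubling thus sum to at most $4w$. Those obtained by halving sum to at most $M/2$. Each floor is used at most once. Hence $M\le w+4w+M/2+w$. $\square$

**Theorem 1.** *ResetStream is $w$-event $\epsilon$-private.*

*Proof.* Give the observer the alarm outcome of every phase and its whole vector $(f_1,\dots,f_{\bar m})$, including the entries that would have been computed after an alarm. The released values and the schedule are functions of this information.

By Lemmas 2 and 3, phase $i$ costs $c/r_i=\epsilon m_i/(24w)$. By Lemma 4 and composition, each period is $\epsilon/2$-private. Periods are processed independently, and $w$-neighbors differ in at most two of them. $\square$

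## 4. Error Analysis

This section proves the main result. It compares the release with any decomposition of the period into a piecewise polynomial $g$, a smooth trend $z$, and a residual. The algorithm is not told the decomposition.

**Theorem 2.** *Let $\epsilon>0$ and $x\in\mathbb R^w$. For all $0\le k\le w$, $g\in\mathcal P_k$, $z\in\mathbb R^w$, and integers $1\le s\le d+1$, the output of ResetStream satisfies*
$$\mathbb E\|\hat x-x\|_2^2\le(1+\gamma)\|x-g-z\|_2^2+C\,\frac{w}{\epsilon^2}\left[1+\frac{k^2}{\pi_k}+\big(\epsilon\,w^{s-1}V_s(z)\big)^{\frac{2}{s+1}}\right],$$
*where $k^2/\pi_k$ is read as $0$ for $k=0$.*

### 4.1 Fit and Monitor

The first lemma shows that, within a phase, the running fit is almost as good as the best fit in hindsight.

**Lemma 5.** *For every $\ell\le\bar m$,*
$$\sum_{u\le\ell}\big(y_u-q_{n(u)}(u)\big)^2\le(1+\kappa)R_y([\ell]).$$

*Proof.* Write $R_n=R_y([n])=\|y-q_n\|_{[n]}^2$ and $R_0=0$. Let $n\le\ell$ be a refit time, and let $n'$ be the last step $u\le\ell$ with $n(u)=n$. Since $\|y-q_n\|_{[n-1]}^2\ge R_{n-1}$,
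$$(y_n-q_n(n))^2\le R_n-R_{n-1}.$$

Suppose that $n'>n$. Then $\theta n\ge1$, so $n\ge d+1$. Let $J=\{n+1,\dots,n'\}$ and $p=q_{n'}-q_n$. As $|J|\le\theta n$, Lemma 1 gives $\|p\|_J^2\le\kappa\|p\|_{[n]}^2$. The residual $y-q_n$ is orthogonal to $p$ on $[n]$, so
$$R_{n'}-R_n=\|p\|_{[n]}^2+\|y-q_{n'}\|_J^2 .$$
The Cauchy–Schwarz inequality now yields
$$\|y-q_n\|_J^2\le\big(\|y-q_{n'}\|_J+\sqrt\kappa\,\|p\|_{[n]}\big)^2\le(1+\kappa)(R_{n'}-R_n).$$
These bounds telescope over the refit times. $\square$

Let $I_i$ be the set of steps released by phase $i$. Let $I_i^+$ be $I_i$ together with the step of the alarm, if there is one. The $I_i$ partition $[w]$, and $|I_i^+|\le m_i$. Each step lies in at most two of the $I_i^+$, and each pair $\{t,t+1\}$ lies in at most one. For $v\in\mathbb R^w$, define
$$\Lambda=\sum_i\lambda_i,\qquad \Gamma_i(v)=\min\{R_v(I_i^+),\lambda_i\},\qquad\Gamma(v)=\sum_i\Gamma_i(v).$$

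The next lemma reduces the analysis to two deterministic inequalities. It holds for any rule that chooses $m_i$ and $r_i$ from the earlier phases, provided that $\lambda_1$ is fixed and the $\lambda_i$ are bounded.

**Lemma 6.** *Fix $v\in\mathbb R^w$ and $\Psi\ge0$. Suppose that every run satisfies*
$$\text{(i)}\quad\Lambda\le2\lambda_1+4\sum_{i\text{ raises an alarm}}\lambda_i,\qquad\qquad\text{(ii)}\quad\Gamma(v)\le\Lambda/K^2+\Psi .$$
*Then $\mathbb E\|\hat x-x\|_2^2\le(1+\gamma)\|x-v\|_2^2+C(\lambda_1+\Psi)$.*

*Proof.* Write $U=\|x-v\|_2^2$ and omit the argument $v$ of $\Gamma$. There are at most $w$ phases. The earlier phases determine whether phase $i$ exists and the value of $\lambda_i$. Conditionally on them, $Z_i$ and $N_i$ are independent and $\mathbb EN_i\le C_1\lambda_i$.

*The total allowance.* Call phase $i$ *unlucky* if $Z_i\lambda_i\le2N_i+(1+4A)\lambda_i$. Since $\Pr[Z\le a]\le2a/K$, this has conditional probability at most $2(2C_1+1+4A)/K=1/8$. The allowances of the unlucky phases thus have expected sum at most $\mathbb E\Lambda/8$.

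If phase $i$ raises an alarm at its step $u$, Lemma 5 gives
$$Z_i\lambda_i<S_u\lambda_i\le4R_x(I_i^+)+2N_i+\lambda_i .$$
If the phase is not unlucky, it follows that
$$A\lambda_i<R_x(I_i^+)\le2R_v(I_i^+)+2\|x-v\|_{I_i^+}^2 .$$
As $A\ge2$, this implies $\lambda_i\le\Gamma_i+(2/A)\|x-v\|^2_{I_i^+}$. The allowances of these phases therefore sum to at most $\Gamma+4U/A$. By (i),
$$\mathbb E\Lambda\le2\lambda_1+\tfrac12\mathbb E\Lambda+4\,\mathbb E\Gamma+16U/A .$$
Using (ii) and $K^2\ge16$ gives
$$\mathbb E\Lambda\le8\lambda_1+16\Psi+64U/A.\tag{1}$$

*The error of a phase.* Suppose first that $\Gamma_i=R_v(I_i^+)$. By Lemma 5,
$$\|\hat x-x\|_{I_i}\le\sqrt{1+\kappa}\,\big(\|x-v\|_{I_i}+\sqrt{\Gamma_i}\big)+\sqrt{N_i}.$$
The inequality $(a+b)^2\le(1+\kappa)a^2+(2/\kappa)b^2$ then gives
$$\|\hat x-x\|_{I_i}^2\le(1+\kappa)^2\|x-v\|_{I_i}^2+\frac8\kappa\Gamma_i+\frac4\kappa N_i .$$

Suppose next that $\Gamma_i=\lambda_i$. If $|I_i|=1$, the squared error is $\xi_1^2\le N_i$. Otherwise the last released step passed the test, so the squared error is at most $Z_i\lambda_i$. In both situations,
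$$\|\hat x-x\|_{I_i}^2\le K^2\Gamma_i+(Z_i-K^2)_+\lambda_i+N_i .$$

*Summation.* Note that $\mathbb E(Z-K^2)_+=K^2/(K+K^2)\le1$ and $8/\kappa\le K^2$. Summing over the phases and applying (ii),
$$\begin{aligned}\mathbb E\|\hat x-x\|_2^2&\le(1+\kappa)^2U+K^2\,\mathbb E\Gamma+(4C_1/\kappa+1)\,\mathbb E\Lambda\\&\le(1+\kappa)^2U+K^2\Psi+(4C_1/\kappa+2)\,\mathbb E\Lambda .\end{aligned}$$
Now substitute (1). By the choice of $A$, the coefficient of $U$ is $(1+\kappa)^2+\kappa\le1+\gamma$. $\square$

### 4.2 Schedule

*Proof of Theorem 2.* Let $B=(24cw/\epsilon)^2$, so that $\lambda_i=B/m_i\le B$ and $\lambda_1=O(w/\epsilon^2)$. It suffices to verify the two conditions of Lemma 6 for $v=g+z$.

The allowance halves after a phase with no alarm and at most doubles after an alarm. Hence $\Lambda\le\lambda_1+\Lambda/2+2\sum_{\text{alarms}}\lambda_i$, which is (i). For (ii), note that $\Gamma(g+z)\le2\Gamma(g)+2\Gamma(z)$.

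*The piecewise polynomial.* If $k=0$, then $\Gamma(g)=0$, so assume $k\ge1$ and $\pi_k>0$. The algorithm maintains $m\ge F_\nu$ throughout. Let $\nu$ now denote the final value of the counter. Since the floors decrease, every allowance is at most $\bar\lambda=B/F_\nu$. At most $k$ of the intervals $I_i^+$ meet more than one piece of $g$, so $\Gamma(g)\le k\bar\lambda$. There are two cases.

If $\nu<16K^2k$, then $F_\nu\ge w\pi_kk/(17K^2k)^2$, and so
$$k\bar\lambda\le(17K^2)^2\,\frac{Bk^2}{w\pi_k}.$$

If $\nu\ge16K^2k$, observe that $F_1,\dots,F_{\nu-1}$ were the horizons of distinct phases. Since $j^2F_j$ is increasing and $\nu\ge2$,
$$\Lambda\ge\sum_{j<\nu}\frac{B}{F_j}\ge\bar\lambda\sum_{j<\nu}\frac{j^2}{\nu^2}\ge\frac{\bar\lambda\nu}{8}\ge2K^2k\bar\lambda .$$

In both cases,
$$2\Gamma(g)\le\frac{\Lambda}{K^2}+C\,\frac{wk^2}{\pi_k\epsilon^2}.\tag{2}$$

*The trend.* Let $\ell_i=|I_i^+|$, and let $W_i$ be the sum of $|\Delta^sz_t|$ over those $t$ with $\{t,\dots,t+s\}\subseteq I_i^+$. Then $\sum_i\ell_i\le2w$ and $\sum_iW_i\le V_s(z)$.

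If $\ell_i\le s$, then $R_z(I_i^+)=0$. Otherwise, subtract from $z$ the polynomial of degree at most $s-1\le d$ that matches it on the first $s$ steps of $I_i^+$. The differences of order less than $s$ of the remainder vanish at the first step. Its differences of order $s-1$ are thus at most $W_i$ in absolute value, and each further summation multiplies this bound by at most $\ell_i$. Hence $R_z(I_i^+)\le\ell_i^{2s-1}W_i^2$.

Also $\lambda_i\le B/\ell_i$. A minimum is at most any weighted geometric mean, so
$$\Gamma_i(z)\le\Big(\frac B{\ell_i}\Big)^{\frac s{s+1}}\big(\ell_i^{2s-1}W_i^2\big)^{\frac1{s+1}}=B^{\frac s{s+1}}\,\ell_i^{\frac{s-1}{s+1}}\,W_i^{\frac2{s+1}} .$$
By Hölder's inequality,
$$\Gamma(z)\le B^{\frac s{s+1}}(2w)^{\frac{s-1}{s+1}}V_s(z)^{\frac2{s+1}}\le C\,\frac w{\epsilon^2}\big(\epsilon w^{s-1}V_s(z)\big)^{\frac2{s+1}}.\tag{3}$$
Inequalities (2) and (3) give (ii), and Lemma 6 gives the theorem. $\square$

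### 4.3 Comparison with OptStream

**Corollary 1.** *On every period $x$, the expected squared error of ResetStream is at most*

(a) *$C\,(w/\epsilon^2+wV_1(x)/\epsilon)$, for every $\pi$;*

(b) *$(1+\gamma)\sigma_k(x)^2+Cwk^2/\epsilon^2$, if $\pi_k=1$;*

(c) *$\min_{k\in[w]}\big\{(1+\gamma)\sigma_k(x)^2+Cwk^2\ln(2w)/\epsilon^2\big\}$, if $\pi$ is uniform on $w$ and the powers of two below $w$.*

*Proof.* For (a), take $k=0$, $g=0$, $z=x$, and $s=1$. For (b) and (c), take $z=0$ and the best $g$. In (c), first round $k$ up to the support of $\pi$, which at most doubles it. $\square$

The bound $O(w^2L/\epsilon)$ of OptStream uses samples spaced $\sqrt{w/(\epsilon L)}\le w$ steps apart, so it requires $wL\ge1/\epsilon$. Part (a) implies it throughout this range, without batching and without knowing $L$. The gain can be large. For a single jump of height $w/\epsilon$, that bound is $O(w^3/\epsilon^2)$, part (a) gives $O(w^2/\epsilon^2)$, and part (b) gives $O(w/\epsilon^2)$.

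Part (b) also compares with the actual error of OptStream before its post-processing step, which is the setting of its error theorem. Let $d\ge1$. Suppose that $k$ samples, including both endpoints, are chosen by any rule at no privacy cost, perturbed by $\mathrm{Lap}(k/\epsilon)$, and interpolated. Given the sample set, the mean of the output lies in $\mathcal P_k$. The noise at each step is a convex combination of two independent Laplace variables, so its variance is at least $k^2/\epsilon^2$. The expected squared error is therefore at least
$$\sigma_k(x)^2+wk^2/\epsilon^2 .$$
ResetStream matches this quantity within a constant factor on every input.

## 5. Model Extensions

This section adapts the algorithm to batched release and to approximate privacy. The $\alpha$-indistinguishability model, in which neighboring values may differ by $\alpha$, needs no separate treatment: rescaling the stream replaces $\epsilon$ by $\epsilon/\alpha$ in the error bounds.

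### 5.1 Batched Release

When the curator may wait for the end of the period, the logarithm in Corollary 1(c) disappears.

**Theorem 3.** *There is a polynomial-time $w$-event $\epsilon$-private algorithm with delay $w-1$ such that, for every period $x$,*
$$\mathbb E\|\hat x-x\|_2^2\le\min_{k\in[w]}\Big\{(1+\gamma)\sigma_k(x)^2+C\,\frac{wk^2}{\epsilon^2}\Big\}.$$

*Proof.* Let $\gamma'=\gamma/7$. By Corollary 1(b), there is a constant $C'\ge1$ such that ResetStream with parameters $\epsilon/2$, $\gamma'$, and $\pi_k=1$ has error at most $(1+\gamma')wQ_k^2$, where
$$Q_k=\big(\sigma_k(x)^2/w+C'k^2/\epsilon^2\big)^{1/2}.$$
The scores $Q_k$ have sensitivity one and can be computed by dynamic programming. Select $\hat k\in[w]$ with probability proportional to $e^{-\epsilon Q_k/8}$, and run ResetStream with $\pi_{\hat k}=1$. Each of the two steps costs $\epsilon/4$ per period, which proves privacy.

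Let $Q_*=\min_kQ_k$. If $Q_k>(1+\gamma')Q_*$, then
$$\Pr[\hat k=k]\le e^{-\epsilon(Q_k-Q_*)/8}\le e^{-\gamma'\epsilon Q_k/16}.$$
Since $\epsilon Q_k\ge k$, these indices contribute at most $C\epsilon^{-2}\sum_ke^{-\gamma'k/32}=O(\epsilon^{-2})$ to $\mathbb EQ_{\hat k}^2$. The error is thus at most $(1+\gamma')^3wQ_*^2+O(w/\epsilon^2)$, and $(1+\gamma')^3\le1+\gamma$. $\square$

### 5.2 Approximate Privacy

When $\delta>0$, the dependence on $k$ becomes linear, and all $k$ can be handled at once with no delay.

**Theorem 4.** *Let $0<\epsilon\le1$ and $0<\delta\le1/e$. There is a $w$-event $(\epsilon,\delta)$-private algorithm with zero delay such that, for every period $x$,*
$$\mathbb E\|\hat x-x\|_2^2\le\min_{k\ge0}\Big\{(1+\gamma)\sigma_k(x)^2+C\,\frac{(k+1)\,w\ln(1/\delta)}{\epsilon^2}\Big\}.$$

*Proof.* Let $\rho=\epsilon^2/(9\ln(1/\delta))$ and $\lambda=12c^2w/\rho$. Run Algorithm 1 with all floors equal to zero and $r_i=\sqrt{\lambda/m_i}$, so that every allowance equals $\lambda$.

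Phase $i$ is $\eta_i$-private with $\eta_i=c/r_i$. Lemma 4 still applies, so $\sum_i\eta_i^2\le24c^2w/\lambda=2\rho$ over the two periods in which neighbors can differ. The log-likelihood ratio $\mathcal L_i$ of an $\eta_i$-private procedure satisfies $\mathbb Ee^{a\mathcal L_i}\le e^{a(a+1)\eta_i^2/2}$ for all $a>0$ (Bun & Steinke, 2016). Applying this conditionally, one phase at a time, gives
$$\mathbb E\exp\Big(a\sum_i\mathcal L_i-\frac{a(a+1)}2\sum_i\eta_i^2\Big)\le1 .$$
With $a=3\ln(1/\delta)/\epsilon$, Markov's inequality yields $\Pr[\sum_i\mathcal L_i>\epsilon]\le e^{a(a+1)\rho-a\epsilon}\le\delta$. This proves privacy.

A phase with horizon $w$ and no alarm ends the period. Every horizon used is therefore $w2^{-j}$ for some integer $j\ge0$, and the doublings before the last phase do not outnumber the alarms. This gives condition (i) of Lemma 6. For $g\in\mathcal P_k$, condition (ii) holds with $\Psi=k\lambda$. $\square$

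## 6. Lower Bounds

This section shows that each term of Theorem 2 is necessary. Throughout, $\epsilon\le1/2$, errors refer to the first period, and the stream is zero afterwards.

### 6.1 Streams with Few Breakpoints

The first lemma shows that the privacy costs of different accuracies add up.

**Lemma 7.** *Let $M$ be an $\epsilon$-private procedure from $\{0,1,\dots\}^n$ to $\mathbb R^n$. Partition $[n]$ into nonempty groups $G_j$. Suppose that numbers $e_j>0$ satisfy, for every input $a$ and every $j$,*
$$\mathbb E\sum_{i\in G_j}(M(a)_i-a_i)^2\le|G_j|\,e_j^2 .$$
*Then $\sum_j|G_j|/e_j\le8\epsilon$.*

*Proof.* The countably many laws of $M(a)$ have densities $p_a$ with respect to one probability measure $\mu$. Outside a null set, $p_{a'}\ge e^{-\epsilon}p_a$ whenever $\|a-a'\|_\infty\le1$. Extend $M$ and $p$ to $u\in[0,\infty)^n$ by rounding $u_i$ to $\lfloor u_i+1/2\rfloor$. The inequality is preserved.

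Let $\tau_j=2e_j+1/2$. For $y\in\mathbb R^n$, define a map that pushes $u$ away from $y$:
$$T_y(u)_i=u_i+\max\{-1,\min\{1,(u_i-y_i)/\tau_j\}\},\qquad i\in G_j .$$
It is injective, moves each coordinate by at most one, and has Jacobian
$$J_y(u)=\prod_j\prod_{i\in G_j}\Big(1+\frac{\mathbf 1[|u_i-y_i|<\tau_j]}{\tau_j}\Big)$$
almost everywhere. For any $H>0$, a change of variables gives
$$(H+2)^n=\int\!\!\int_{[0,H+2]^n}p_u(y)\,du\,d\mu(y)\ge e^{-\epsilon}\int\!\!\int_{[1,H+1]^n}p_u(y)J_y(u)\,du\,d\mu(y).$$

Draw $u$ uniformly from $[1,H+1]^n$ and let $y=M(u)$. By Jensen's inequality, $\mathbb E\ln J_y(u)\le\epsilon+n\ln(1+2/H)$. By Markov's inequality, the expected number of $i\in G_j$ with $|u_i-y_i|<\tau_j$ is at least $\frac34|G_j|$. Letting $H\to\infty$,
$$\frac34\sum_j|G_j|\ln(1+1/\tau_j)\le\epsilon .$$
Since $\epsilon\le1/2$, each $\tau_j$ exceeds one, and so $\tau_j<4e_j$. Hence $\ln(1+1/\tau_j)\ge(\ln2)/(4e_j)$, and the claim follows from $16/(3\ln2)<8$. $\square$

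For a given algorithm, let $\Phi(k)$ be the supremum of its expected squared error over nonnegative integer step functions with at most $k$ jumps.

**Theorem 5.** *Every $w$-event $\epsilon$-private algorithm satisfies*
$$\Phi(k)\ge\frac{w(k+1)^2}{128\,\epsilon^2}\qquad(0\le k<w).\tag{4}$$
*If $w\ge8$ and the delay is $D\le w/(2\log_2w)$, then, for an absolute constant $C_*$,*
$$\sum_{k\in\{1,2,4,\dots\},\ k\le w}\frac{wk^2}{\epsilon^2\,\Phi(k)}\le C_* .\tag{5}$$

*Proof.* For (4), cut the period into $k+1$ plateaus of length at least $w/(2k+2)$. Estimate the height of each plateau by the average of the output over it. Lemma 7 applies with one group and any $e_1>\sqrt{2\Phi(k)/w}$, which gives (4).

For (5), consider the indices $0\le j\le\lfloor\log_2w\rfloor-3$ for which $\Phi_j=\Phi(2^{j+2})$ is finite. They form an initial segment. Set
$$\Sigma=\sum_j\frac{4^j}{\Phi_j},\qquad\beta_j=\frac{4^j}{\Phi_j\Sigma},\qquad b_j=\Big\lceil\frac{\beta_jw}{2^{j+2}}\Big\rceil .$$
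Build a stream from consecutive stages, in increasing order of $j$. Stage $j$ consists of $2^j$ plateaus of length $b_j$, followed by $D$ zeros. The stages occupy at most $w/4+w/4+w/2$ steps, and the rest of the period is zero.

Replacing everything after stage $j$ by zeros leaves at most $2^{j+1}+j\le2^{j+2}$ jumps. Because the delay is $D$, it does not change the law of the outputs on the plateaus of stage $j$. The expected squared error on those plateaus is therefore at most $\Phi_j$, whatever the heights in all stages.

Estimate the heights by averaging. Lemma 7 applies with $|G_j|=2^j$ and $e_j^2=4\Phi_j/(\beta_jw)$, so
$$8\epsilon\ge\sum_j\frac{2^j}{e_j}=\frac12\sqrt{w\Sigma}\sum_j\beta_j=\frac12\sqrt{w\Sigma}.$$
Thus $\Sigma\le256\epsilon^2/w$, which also holds if there are no stages. This bounds the sum of the terms of (5) with $4\le k\le w/2$. The one term with $k>w/2$ is at most four times its predecessor, as $\Phi$ is nondecreasing. The terms $k=1,2$ are bounded by (4). $\square$

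Inequality (4) shows that the terms $wk^2/\epsilon^2$ in Corollary 1(b) and Theorem 3 are optimal. Inequality (5) forces $\Phi(k)=\Omega(wk^2\log w/\epsilon^2)$ for some $k$, so the logarithm in Corollary 1(c) is optimal too.

More generally, take any algorithm to which (5) applies, and choose $\pi_k$ proportional to $k^2/\Phi(k)$ on the powers of two (or arbitrarily if all these ratios vanish). By Theorem 2, ResetStream then has error $O(\Phi(k))$ on all of $\mathcal P_k$, for all these $k$ simultaneously. Up to a constant factor, the weights $\pi$ therefore describe every trade-off between these values of $k$ that is achievable without delay.

### 6.2 Smooth Streams

**Theorem 6.** *For each $s\ge1$ there is a constant $C_s$ with the following property. For every integer $32\le k\le w/2$, every $w$-event $\epsilon$-private algorithm has expected squared error $\Omega(wk^2/\epsilon^2)$ on some $x$ with $\epsilon w^{s-1}V_s(x)\le C_sk^{s+1}$.*

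*Proof.* This is a standard packing argument (Hardt & Talwar, 2010). Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $b=\lfloor w/k\rfloor$ and $H=k/(32\epsilon)$. For $\omega\in\{0,1\}^k$, set
$$x^\omega_t=H\sum_{i=0}^{k-1}\omega_i\,\psi(t/b-i).$$
Then $V_s(x^\omega)\le wH\|\psi^{(s)}\|_\infty b^{-s}$, as required.

By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ words $\omega$ at pairwise Hamming distance at least $k/4$. Their streams are at squared distance at least $H^2(k/4)(b/4)\ge H^2w/32$, so the open balls of squared radius $H^2w/128$ around them are disjoint.

Suppose that the error were at most $H^2w/256$ on all these streams. Each ball would have probability at least $1/2$ under its center. Applying privacy $\lceil H\rceil$ times, it would have probability at least $\frac12e^{-k/32-1}$ under the zero stream. These probabilities sum to at least $\frac12e^{3k/32-1}>1$, a contradiction. $\square$

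The same streams have $wL=O(k^2/\epsilon)$. The rate $w^2L/\epsilon$ therefore cannot be lowered by a bound that depends on the stream only through $L$.

### 6.3 The Leading Constant

**Theorem 7.** *No $w$-event $\epsilon$-private algorithm satisfies the bound of Theorem 2 for all $w$ with $1+\gamma$ replaced by a constant below one.*

*Proof.* Let $x=H\omega$, where $H=\sqrt w/\epsilon$ and $\omega$ is uniform on $\{-1,1\}^w$. Comparing with the zero stream bounds the mutual information by $I(\omega;\hat x)\le\epsilon\lceil H\rceil\le2\sqrt w$. By Pinsker's inequality and the independence of the signs,
$$\sum_t\mathbb E\big[\mathbb E[\omega_t\mid\hat x]^2\big]\le2\sum_tI(\omega_t;\hat x)\le4\sqrt w .$$
The average squared error is thus at least $H^2(w-4\sqrt w)=(1-o(1))\|x\|_2^2$. For $k=0$ and $g=z=0$, the additive term of Theorem 2 is $CH^2=o(\|x\|_2^2)$. $\square$

## 7. Discussion

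Two design choices account for the absence of logarithms. First, the monitor tests the accumulated squared error, so no union bound over time is needed. Second, a breakpoint spoils at most one phase, whose error the monitor caps regardless of the size of the jump. The algorithm never has to locate a breakpoint exactly.

The results have limits. They concern expected squared error, the criterion of the OptStream theorem, and they do not improve the known bounds on maximum error. The constants are large and have not been optimized, and no experimental claim is made. Finally, Theorem 4 is not accompanied by a lower bound.

## 8. Related Work

Kellaris et al. (2014) introduced $w$-event privacy, along with mechanisms that publish a fresh value only when a private test detects a change. Fan and Xiong (2014) adapt the sampling interval by feedback, and SPAS (Li et al., 2025) adapts sampling and budget with a weighted sparse vector technique. ResetStream shares this pattern of testing and refreshing, which is rooted in the sparse vector technique (Dwork et al., 2009).

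The closest online guarantee is that of Henzinger, Sricharan, and Steiner (2024). Applied to one period, their sparse vector algorithm has maximum error $O(\sqrt{V\log w/\epsilon})$ given a bound $V$ on the total variation, and loses further logarithmic factors when $V$ is unknown. The resulting squared error is $O(wV\log w/\epsilon)$. Corollary 1(a) removes both losses for squared error. Theorem 2 also covers streams, such as those with a few large jumps, on which any bound in terms of $V$ alone is polynomially worse.

In the batch setting, Boedihardjo, Strohmer, and Vershynin (2024) determine the optimal maximum error for Lipschitz functions under metric privacy. After rescaling, it is of order $\sqrt{wL/\epsilon}$, attained by an exponential mechanism over a net that depends on $L$. Liang, Shu, and Yi (2026) release a complete curve under a stronger, $L^2$-based notion of privacy. They perturb its projection on a piecewise basis, selected privately by starting from equal-length partitions. The coefficient perturbation of Section 3.1 and the selection step of Theorem 3 are in the same spirit. The comparison here is with arbitrary breakpoints, and Theorem 2 achieves it online.

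Several proof ideas have precedents. Restarting a polynomial forecaster adaptively, and summing over the resulting segments with Hölder's inequality, follows the non-private work of Baby and Wang (2019, 2020). Lemma 5 is a block form of the recursive residual identity (Brown, Durbin, & Evans, 1975). Polynomial-tailed noise is used to absorb multiplicative changes in the smooth sensitivity framework (Nissim, Raskhodnikova, & Smith, 2007). Lemma 7 is a volume argument in the tradition of Hardt and Talwar (2010).

## 9. Conclusions

This paper presented ResetStream, a $w$-event private algorithm that publishes each value on arrival in constant time per step. Its guarantee implies the error bound of OptStream without batching or tuning, and it extends to jumps, higher smoothness, and arbitrary residuals. Each term of the guarantee is optimal up to constants. The lower bounds also identify what batching is worth: a factor $\Theta(\log w)$ when the number of breakpoints is unknown, and only a constant when that number is known or when regularity is measured by variation. Practical constants and an analogue for maximum error remain open.
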